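# The Exact Intermediate Efficiency of the Chi-squared and Power Divergence Tests Relative to the Log-likelihood Ratio Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniformity is tested from $n$ observations grouped into $N\to\infty$ equal intervals, against alternatives at distance $\delta\to0$. We compute the asymptotic intermediate efficiency (AIE) of the chi-squared test relative to the log-likelihood ratio test over the whole range between the Pitman and the fixed alternatives, in very sparse, sparse and dense models. If $N^2/n\to\infty$, the chi-squared test keeps its Pitman efficiency exactly up to $n^2\delta^6/N\sim\frac32\log^2(N^2/n)$. If $N^2/n$ is bounded, the transition occurs at $\delta\asymp N^{-1/2}$. The efficiency is found explicitly throughout each transition. The results extend to every power divergence test of index $d>-1$. They rest on a logarithmic tail asymptotic that covers all intermediate deviations and all rates of growth of $N$.

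**Keywords.** Intermediate efficiency, chi-square statistic, log-likelihood ratio statistic, power divergence statistics, large deviations, multinomial distribution.

**MSC:** 60F10, 62G10, 62G20

## 1. Introduction

Let $n$ independent observations on $[0,1]$ be grouped into $N=N(n)\to\infty$ intervals of equal length. Denote the frequencies by $\eta_1,\dots,\eta_N$ and put $\lambda=\lambda_n=n/N$. The two standard statistics for the hypothesis of uniformity $H_0$ are Pearson's statistic and the log-likelihood ratio (LR) statistic,

$$\chi_N^2=\sum_{m=1}^N\frac{(\eta_m-\lambda)^2}{\lambda},\qquad \Lambda_N=2\sum_{m=1}^N\eta_m\log\frac{\eta_m}{\lambda}.$$

We compare them under the alternatives

$$H_{1n}:\ f_n(x)=1+\delta(n)l_n(x),\qquad \int_0^1l_n=0,\quad \|l_n\|_2=1,\quad \sup_n\|l_n\|_\infty<\infty. \tag{1.1}$$

The family $\Im_{alt}$ of intermediate alternatives is defined by $\delta=\delta(n)\to0$ and $n\lambda\delta^4\to\infty$. Both statistics belong to the power divergence class of Cressie and Read (1984),

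$$R_N^d=\sum_{m=1}^Nh_d(\eta_m),\qquad h_d(k)=2\lambda\varphi_d(k/\lambda),\qquad d>-1, \tag{1.2}$$

where

$$\varphi_d(u)=\frac{u^{1+d}-1-(1+d)(u-1)}{d(1+d)}\quad(d\ne0),\qquad \varphi_0(u)=u\log u-u+1.$$

Thus $R_N^1=\chi_N^2$, $R_N^0=\Lambda_N$, and $R_N^{-1/2}$ is the Freeman–Tukey statistic.

Against Pitman alternatives the chi-squared test is at least as efficient as the LR test; see Holst (1972). Against fixed alternatives it is inferior; see Quine and Robinson (1985), and Harremoës and Vajda (2010) for other $d$. The range in between was first studied by Ivchenko and Mirakhmedov (1995), for $\lambda\asymp1$.

Mirakhmedov (2016, Theorem 2.1) used the AIE of Kallenberg (1983) and Inglot (1999). He showed that $AIE(\chi_N^2,\Lambda_N)$ equals the Pitman efficiency when $n\max(1,\lambda^2)\delta^6\to0$, and also in certain strips with $N\ll\sqrt n$. He showed that it vanishes when $\lambda\to\infty$ and $(n\lambda^2)^{-1/8}\le\delta\ll\lambda^{-1/2}$.

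The strongest later results known to us are in Mirakhmedov (2022a,b). They include power divergence tests and assume $\lambda\delta^2\to0$. In particular, for $N\ge\sqrt n$ the chi-squared test is shown there to lose its Gaussian slope once $n\lambda\delta^6\gg1+\log^2(N^2/n)$. Two ranges are listed as open in Mirakhmedov (2022b, Remarks 3.3): the gap between this bound and the range of full efficiency, and the slowly converging alternatives with $N\ll\sqrt n$. Tail estimates for $\chi_N^2$ in particular zones are also given by Kallenberg (1985), Kolodzei (2005), Gupta and Price (2022), and Yu and Miao (2025).

This paper settles both ranges. We find the AIE on all of $\Im_{alt}$, including the critical constant and the values taken during the transition, and we do the same for every $R_N^d$. The restriction $\lambda\delta^2\to0$ is removed.

A large value of the statistic can be produced under $H_0$ by small changes in all cells or by large changes in a few, and the tail is governed by the cheapest combination. For sums of independent semiexponential variables this competition goes back to Nagaev (1969); see Brosset et al. (2020) and Klein et al. (2020). Our upper bound follows the truncation method used for such sums. The use of one overloaded cell to bound the tail of $\chi_N^2$ from below appears in Quine and Robinson (1985) and in the papers of Mirakhmedov. What is added here is a pair of matching bounds for the multinomial law, valid for every behaviour of $\lambda$.

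Section 2 states the results and Section 3 proves them. Standard facts and the definition of AIE are in the Appendix. Below, $c$ and $C$ are positive constants that do not depend on $n$, $a_n\ll b_n$ means $a_n=o(b_n)$, and $a_n\sim b_n$ means $a_n/b_n\to1$.

## 2. The results

Let $\xi$ have the law $Poi(\lambda)$, and let $\Delta$ be the forward difference. For $h=h_d$ put

$$\gamma=\frac{\operatorname{cov}(h(\xi),\xi)}{\lambda},\qquad g(k)=h(k)-Eh(\xi)-\gamma(k-\lambda),$$

$$\kappa_d=\frac\lambda2E\Delta^2h(\xi),\qquad \rho_d(\lambda)=\frac{\sqrt2\,\kappa_d}{\sqrt{\operatorname{Var}g(\xi)}}.$$

Here $\rho_d(\lambda)=\operatorname{corr}(g(\xi),\xi^2-(2\lambda+1)\xi)$ is the usual coefficient in the Pitman efficiency. One has $\kappa_1=\rho_1=1$, and $\rho_d(\lambda)\to1$ as $\lambda\to0$ or $\lambda\to\infty$ (Lemma 3.1). We set $\rho_d(0)=\rho_d(\infty)=1$.

Write the cell probabilities under $f_n$ as $(1+v_m)/N$, and put $\varepsilon=\varepsilon(f_n,N)=N^{-1}\sum_m v_m^2$. The AIE compares different sample sizes, and hence different partitions. For statements about AIE we therefore assume the following.

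**(C1)** $N(\cdot)$ is nondecreasing and regularly varying of index $q\in[0,2)$, and $\lambda_n\to\lambda_0\in[0,\infty]$.

**(C2)** $\varepsilon(f_n,N_n')\sim\delta^2(n)$ whenever $\liminf N_n'/N(n)>0$.

Regular variation is also assumed by Mirakhmedov (2022a). Condition (C2) says that grouping does not erase the alternative. It holds if $\{l_n\}$ is relatively compact in $L_2$, for instance if $l_n$ is fixed. Such a condition is implicit in Mirakhmedov (2016), and it cannot be dropped, since $l_n$ could integrate to zero over every cell.

Define

$$\psi(t)=\tfrac12\big(t-\log(1+t)\big),\qquad H(u)=(1+u)\log(1+u)-u,$$

$$F(b)=\min_{0\le s\le1}\Big\{(1-s)^2+\frac43\sqrt{\frac sb}\Big\},\qquad F(0)=1,\quad F(\infty)=0,$$

$$D(a,\nu)=\min_{0\le s\le1}\Big\{\nu\psi\Big(\frac{(1-s)a}{\nu}\Big)+H(\sqrt{sa})\Big\}.$$

**Theorem 2.1.** Let the alternatives belong to $\Im_{alt}$, and let (C1) and (C2) hold.

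a) Let $N^2/n\to\infty$ and $n\lambda\delta^6/\log^2(N^2/n)\to b\in[0,\infty]$. Then

$$AIE(\chi_N^2,\Lambda_N)=\left(\frac{F(b)}{\rho_0^2(\lambda_0)}\right)^{1/(2-q)}.$$

Here $F(b)=1$ if and only if $b\le3/2$. On $[3/2,\infty]$ the function $F$ decreases continuously and strictly from 1 to 0.

b) Let $N^2/n\to\nu\in(0,\infty)$ and $N\delta^2\to a\in(0,\infty)$. Then $AIE(\chi_N^2,\Lambda_N)=x^2$, where $x\in(0,1]$ is the root of

$$x\nu\,\psi(xa/\nu)=D(a,\nu).$$

c) Let $N^2/n\to0$ and $N\delta^2\to a\in(0,\infty)$. Then

$$AIE(\chi_N^2,\Lambda_N)=\frac2a\Big((1+\sqrt a)\log(1+\sqrt a)-\sqrt a\Big).$$

d) Let $N^2/n$ be bounded. Then the AIE is 1 if $N\delta^2\to0$, and it is 0 if $N\delta^2\to\infty$.

Every sequence in $\Im_{alt}$ has a subsequence that falls under one of these cases.

To treat general $d$, let $L(k)=\lambda\varphi_0(k/\lambda)$ for real $k\ge0$. The cost $J_d(z)$ of producing an amount $z\ge0$ of the statistic in a few cells is defined as follows.

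- If $d>0$, then $J_d(z)=L(k)$, where $k\ge\lambda$ solves $h_d(k)=z$.
- If $d<0$ and $\lambda\ge1$, write $z=ih_d(0)+h_d(k)$ with an integer $i\ge0$ and $0<k\le\lambda$. Then $J_d(z)=i\lambda+L(k)$.
- In the remaining cases $J_d(0)=0$ and $J_d(z)=\infty$ for $z>0$.

Put

$$K_d(y)=\min_{0\le z\le y}\Big\{\rho_d^2(\lambda)\,N\psi\Big(\frac{y-z}{N}\Big)+J_d(\kappa_dz)\Big\}. \tag{2.1}$$

In particular $K_0(y)=\rho_0^2(\lambda)N\psi(y/N)$.

**Theorem 2.2.** Let $d>-1$, let the alternatives belong to $\Im_{alt}$, and let (C1) and (C2) hold. Suppose that $\lambda\delta^2\to\tau\in[0,\infty]$ and $K_d(n\delta^2)/K_0(n\delta^2)\to r$. Then

$$AIE(R_N^d,\Lambda_N)=\Gamma^{-1}(r),\qquad 
\Gamma(x)=\begin{cases}x^{2-q},&\tau=0,\\ x^q\psi(\tau x^{1-q})/\psi(\tau),&0<\tau<\infty,\\ x,&\tau=\infty,\end{cases}$$

with $\Gamma(0)=0$. Moreover:

a) If $\lambda_0\in\{0,\infty\}$, the AIE is at most 1.

b) If $\tau>0$ and $N\delta^2\to\infty$, the limit $r$ exists. It is 0 for $d>0$. For $d<0$ put $\tau_d=(1+d)/|d|$. Then $r=1$ if $\tau\le\tau_d$, $r=1+d$ if $\tau=\infty$, and

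$$r=\frac{\psi(\tau_d)+(1+d)(\tau-\tau_d)/2}{\psi(\tau)}<1\qquad\text{if }\tau_d<\tau<\infty.$$

These theorems follow from the next two, which hold for arbitrary sequences of pairs $(n,N)$ and need neither (C1) nor (C2). Let $P_i$ and $E_i$ refer to $H_i$. The $\alpha$-slope of Ivchenko and Mirakhmedov (1995) is $e_n^\alpha(R_N^d)=-\log P_0\{R_N^d\ge E_1R_N^d\}$.

**Theorem 2.3.** Let $d>-1$ and

$$N\to\infty,\qquad \sqrt N\ll y\ll n. \tag{2.2}$$

Then

$$-\log P_0\{R_N^d\ge NEh_d(\xi)+\kappa_dy\}\sim K_d(y).$$

**Theorem 2.4.** Let $d>-1$, $N\to\infty$, $\max_m|v_m|\to0$ and $n\lambda\varepsilon^2\to\infty$. Then

$$e_n^\alpha(R_N^d)\sim K_d(n\varepsilon).$$

The power of the $R_N^d$ test of level $\alpha_n$ tends to 1 if $\limsup|\log\alpha_n|/K_d(n\varepsilon)<1$. It tends to 0 if $\liminf|\log\alpha_n|/K_d(n\varepsilon)>1$.

**Remark 2.1.** Let $\lambda_0\in(0,\infty)$, so that $q=1$ and $\rho_0(\lambda_0)<1$. There is a unique $b_0>3/2$ with $F(b_0)=\rho_0^2(\lambda_0)$. The chi-squared test is strictly better than the LR test for $b<b_0$ and strictly worse for $b>b_0$. This answers the question on $\delta\ge n^{-1/6}$ posed in Section 2 of Mirakhmedov (2016).

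**Remark 2.2.** Parts a) and b) of Theorem 2.1 of Mirakhmedov (2016) fall under the cases $b=0$ or $N\delta^2\to0$ above, and part c) falls under $b=\infty$. The discussion in that paper proposes $\delta=(n\lambda^2)^{-1/8}$ as the threshold whenever $\lambda\to\infty$. This has the right order only for $N\asymp\sqrt n$. For $N\sim n^{3/4}$ and $\delta=n^{-1/5}$ the AIE is 0, although $\delta$ is below that value. For $N\sim n^{1/4}$ and $\delta=n^{-1/4}$ it is 1, although $\delta$ is above it.

**Remark 2.3.** Let $\lambda\to\infty$. By Theorem 2.2, no power divergence test has higher efficiency than the LR test anywhere on $\Im_{alt}$, and each test with $d\neq0$ is strictly less efficient when $\delta\to0$ slowly enough. For the Freeman–Tukey test with $N\delta^2\to\infty$, the loss begins at $\lambda\delta^2=1$, and the AIE is $1/2$ when $\lambda\delta^2\to\infty$.

## 3. Proofs

We fix $d$ and drop it from $h,\kappa,\rho,J,K$. It suffices to prove each limit relation along a further subsequence of any given subsequence. So we may assume that the numerical sequences considered have limits in $[0,\infty]$, and that either $\lambda<1$ for all $n$ or $\lambda\ge1$ for all $n$. Put

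$$G=g/\kappa,\qquad S=\sum_mG(\eta_m)=\frac{R_N^d-NEh(\xi)}{\kappa},\qquad I(x)=\rho^2N\psi(x/N),$$

$$\pi(k)=P\{\xi=k\},\qquad \lambda_*=\min(1,\lambda),\qquad \zeta(k)=\frac{|k-\lambda|}{\sqrt{\max(1,\lambda)}}.$$

Under the expectation sign, $G$, $L$ and similar functions are evaluated at $\xi$. By construction,

$$EG=E(\xi-\lambda)G=0,\qquad EG^2=2/\rho^2. \tag{3.1}$$

Since $\psi'(t)=t/(2+2t)$ is increasing and concave,

$$\psi'(t)\le\tfrac12\min(1,t),\qquad \psi(t)\le t\psi'(t)\le2\psi(t),\qquad \psi(t)\asymp\min(t,t^2). \tag{3.2}$$

**Lemma 3.1.** The following hold uniformly in $\lambda>0$ and in integers $k\ge0$.

(i) $\kappa\asymp\lambda_*^{1-d}$ and $c\le\rho\le1$. The function $\rho$ is continuous in $\lambda$ and tends to 1 as $\lambda\to0$ or $\lambda\to\infty$.

(ii) $\zeta\le C(1+L)$. If $d\le0$, then $G\le C(1+L)/\lambda_*$. If $d>0$, then $|G-h/\kappa|\le C(1+\zeta)/\lambda_*$.

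(iii) Let $\omega(k)=1$ if $\lambda<1$ and $k\le3$, and $\omega(k)=e^{L(k)/2}$ otherwise. Then $E|G|^3\omega\le C/\lambda_*$.

(iv) If $\lambda\to\infty$, then $\kappa\to1$ and $G=h-1+o(1+h)$.

**Proof.** We have $\Delta^2h(k)=2\lambda^{-d}w(k)$, where

$$w(k)=\int_0^1\!\!\int_0^1(k+s+t)^{d-1}\,ds\,dt.$$

This is finite and positive, and $w(k)\sim k^{d-1}$ as $k\to\infty$. For $j=1,2$ let $W_j(\mu)$ be the mean of $w^j$ under $Poi(\mu)$. Then $W_j$ is continuous and positive on $[0,\infty)$, $W_j(0)=w(0)^j$, and $W_j(\mu)\sim\mu^{j(d-1)}$ as $\mu\to\infty$. By the definition of $\kappa$ and Assertion A1,

$$\kappa=\lambda^{1-d}W_1(\lambda),\qquad W_1^2(\lambda)/W_2(\lambda)\le\rho^2\le1.$$

This gives (i) and the first claim of (iv).

Let $\lambda\ge1$. The bounds

$$c\min\big(|u-1|,(u-1)^2\big)\le\varphi_d(u)\le C\big((u-1)^2+|u-1|^{2+|d|}\big),$$

used also with $d=0$, give

$$\zeta\le C(1+h),\qquad \zeta\le C(1+L),\qquad h\le C(1+\zeta)^{2+|d|}. \tag{3.3}$$

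By Assertion A2 every moment of $h(\xi)$ and $\zeta(\xi)$ is bounded, so $Eh+|\gamma|\sqrt\lambda\le C$. Now (ii) follows, using $\varphi_d\le C\varphi_0$ for $d\le0$. Part (iii) follows from $|G|\le C(1+L)^{2+|d|}$ and Assertion A2.

If $\lambda\to\infty$, then $((\xi-\lambda)/\sqrt\lambda,\,h(\xi))$ converges in law to $(Z,Z^2)$ with $Z$ standard normal. Hence $Eh\to1$ and $\gamma\sqrt\lambda\to EZ^3=0$. Together with (3.3), this proves (iv).

Let $\lambda<1$. Then $L(k)\ge k\log k-k$, so $\zeta(k)+k\log(k+1)\le C(1+L(k))$. Define $U$ by $U(0)=U(1)=0$ and $\Delta^2U=w$. It grows at most polynomially, and $U(k)\le Ck\log(k+1)$ if $d\le0$.

The function $h-2\lambda^{-d}U$ is linear, while $EU=O(\lambda^2)$ and $E\Delta U=O(\lambda)$. Therefore

$$G(k)=\frac{2U(k)}{\lambda W_1(\lambda)}+O(\lambda+k). \tag{3.4}$$

This proves (ii) for $d\le0$. For $d>0$ we have $h(0)\le C\lambda$, and $h(k)\le C\lambda^{-d}k^{1+d}$ for $k\ge1$. So $Eh\le C\lambda^{1-d}$ and $|\gamma|=|E\Delta h|\le C\lambda^{-d}$, which again gives (ii).

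By (3.4), the values $k\le3$ contribute $O(1/\lambda)$ to (iii). So do the values $k\ge4$, because for them $\pi(k)\omega(k)\le e^{-L(k)/2}\le\lambda^2(e/k)^{k/2}$. ∎

**Lemma 3.2.** Suppose $J$ is finite. Then it is continuous, increasing and subadditive, $J'\le1/2$ almost everywhere, and $J(h(k))\le L(k)$ for all $k\ge0$. If $d>0$, then $J$ is concave and $h\le2L$ on $[0,\lambda]$. If $d<0$, then

$$0\le J(z)-(1+d)z/2\le\lambda. \tag{3.5}$$

Whether or not $J$ is finite,

$$K(y)\le\min\Big(\frac y2,\frac{y^2}{4N}\Big),\qquad K(y)\le K(sy)\le s^CK(y)\quad(s\ge1). \tag{3.6}$$

**Proof.** With $u=k/\lambda$,

$$\frac{L'(k)}{h'(k)}=\Big(2\int_0^1u^{sd}\,ds\Big)^{-1}.$$

This ratio decreases from $1/2$ as $u$ moves away from 1, to the right if $d>0$ and to the left if $d<0$. So $J'\le1/2$, and $J$ is concave on $[0,\infty)$ if $d>0$ and on $[0,h(0)]$ if $d<0$. On that side of 1 we have $J(h)=L$. On the other side the ratio is at least $1/2$, so $J(h)\le h/2\le L$.

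For $d>0$, subadditivity follows from concavity. For $d<0$ put $z_0=h(0)=2\lambda/(1+d)$. Then $J(z+z_0)=J(z)+\lambda$, and concavity on $[0,z_0]$ gives (3.5). For $z_1,z_2\in[0,z_0]$, concavity bounds $J(z_1)+J(z_2)$ from below by $J(z_1+z_2)$ if $z_1+z_2\le z_0$. Otherwise it bounds the sum from below by $J(z_0)+J(z_1+z_2-z_0)=J(z_1+z_2)$. This proves subadditivity.

In both cases $zJ'(z)\le CJ(z)$. Writing $z$ in (2.1) as a fraction of $y$ and using (3.2), we get (3.6). ∎

**Lemma 3.3.** Assume (2.2). Then $K(y)\to\infty$. If $d>0$, the following also hold.

(i) The root $k>\lambda$ of $h(k)=\kappa y$ satisfies $k\to\infty$ and $L(k)=J(\kappa y)\gg\log N$.

(ii) If $M\gg\log N$, then $G\sim h/\kappa$ uniformly on $\{L\ge M\}$.

**Proof.** Let $d>0$ and $\lambda\ge1$. By (3.3), $c\sqrt N\le h(k)\le C(1+L(k))^{2+d}$, which gives (i). Further, $h\ge cL$, and $h\ge c\zeta^{1+\min(d,1)}$ when $\zeta\ge1$. Hence $1+\zeta=o(h)$ on $\{L\ge M\}$, and Lemma 3.1(ii) gives (ii).

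Let $d>0$ and $\lambda<1$. By (2.2), $\lambda\sqrt N=n/\sqrt N\to\infty$. The root satisfies $k^{1+d}\ge c\lambda^d\kappa y\ge c\lambda\sqrt N$. Thus $k\to\infty$ and $k/\lambda\ge cN^{1/(2+2d)}$, and (i) follows from $L(k)\ge k(\log(k/\lambda)-1)$.

Since $\lambda\ge N^{-1/2}$, we have $L=O(\log N)$ on bounded sets. So the least element of $\{L\ge M\}$ tends to infinity. On this set $h(k)/\kappa\ge ck^{1+d}/\lambda$, and Lemma 3.1(ii) gives (ii).

Finally, for every $d$ we have $K(y)\ge\min\{I(y/2),J(\kappa y/2)\}$. This tends to infinity by (3.2), (i) and (3.5). ∎

The next lemma does not require $\sum_m v_m=0$.

**Lemma 3.4.** Let $(\eta'_1,\dots,\eta'_{N'})$ be multinomial with expected frequencies $\mu_m=\lambda(1+v_m)$, where $N'\to\infty$ and $\max_m|v_m|\to0$. Put $Y=\lambda\sum_m v_m^2$. Then

$$E\Big|\sum_mG(\eta_m')-Y\Big|\le C\sqrt{N'+Y}+o(Y).$$

**Proof.** Let $A(\mu)$ be the mean of $G$ under $Poi(\mu)$. By (3.1) and Assertion A1,

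$$A(\lambda)=A'(\lambda)=0,\qquad A''(\mu)=\frac{2W_1(\mu)}{\lambda W_1(\lambda)}.$$

Also $W_j(\mu)/W_j(\lambda)\to1$ as $\mu/\lambda\to1$, uniformly in $\lambda$. Let $\xi_m$ be independent with laws $Poi(\mu_m)$. Then, uniformly in $m$, we have $EG(\xi_m)=(1+o(1))\lambda v_m^2$, and by Assertion A1

$$\operatorname{Var}G(\xi_m)\le\mu_mA'(\mu_m)^2+\frac{2\mu_m^2W_2(\mu_m)}{\lambda^2W_1^2(\lambda)}\le C(1+\lambda v_m^2).$$

Split the cells into two halves. By Assertion A3, the frequencies in each half have a bounded density with respect to the corresponding $\xi_m$. Apply the Cauchy–Schwarz inequality to the centred Poisson sum over each half. ∎

Put $\psi^*(\theta)=-\theta-\frac12\log(1-2\theta)$ and $\Psi(\theta)=\rho^2\psi^*(\theta/\rho^2)$. The function $\theta\mapsto\theta x-N\Psi(\theta)$ is concave, vanishes at 0, and equals $I(x)$ at $\theta=I'(x)$. From now on $K$ without an argument means $K(y)$.

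**Lemma 3.5.** Assume (2.2) and fix $\beta\in(0,1)$. There are sets $B=B_n$ of nonnegative integers with the following properties. The set $B$ is empty when $J$ is not finite, and $0\le G\le(1+o(1))h/\kappa$ uniformly on $B$. For every sequence $\theta$ with

$$0\le\theta\le\min\Big(\frac{(1-\beta)\rho^2}{2},\ \frac{2K}{\beta y}\Big) \tag{3.7}$$

one has

$$N\log E\exp\{\theta G1_{B^c}+(1-\beta)L1_B\}\le N\Psi(\theta)+o(K). \tag{3.8}$$

**Proof.** *Case 1: $K\ge cN$.* Then $cN\le y\ll n$, so $\lambda\to\infty$. Take $B=\{k:|k-\lambda|>\lambda^{3/4}\}$ if $d\ne0$, and $B=\emptyset$ if $d=0$. On $B$ we have $h\ge c\sqrt\lambda$, so $G\sim h/\kappa$ by Lemma 3.1(iv). Off $B$ we have $h=(2+o(1))L$.

Hence for large $n$ the exponent in (3.8) is at most $(1-\beta/2)L$, and its exponential is uniformly integrable by Assertion A2. If $\theta\to\theta_0$, the exponent converges in law to $\theta_0(Z^2-1)$, so the expectation tends to $\exp\psi^*(\theta_0)$. Since $\rho\to1$, (3.8) holds with error $o(N)=o(K)$.

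*Case 2: $K=o(N)$.* By (3.6) and (3.7), $\theta\le Cy/N=o(\lambda)$ and $\theta^2\le CK/N$. Thus

$$\theta/\lambda_*\to0,\qquad N\theta^2=O(K). \tag{3.9}$$

We choose $B$ so that

$$\theta G\le o(1)(1+L)\ \text{ uniformly off }B,\qquad Ee^{(1-\beta)L}1_B=o(1/N). \tag{3.10}$$

For $d\le0$, take $B=\emptyset$ and use Lemma 3.1(ii).

For $d>0$, put $M=(J(\kappa y)\log N)^{1/2}$ and $B=\{L\ge M\}$. By Lemma 3.3, $\log N\ll M\ll J(\kappa y)$, and $G\sim h/\kappa$ on $B$. By Assertion A2 the expectation in (3.10) is at most $Ce^{-\beta M/2}=o(1/N)$. In view of Lemma 3.1(ii) and (3.9), it remains to show that $\theta h/\kappa\le o(1)L$ off $B$.

Define $1<u_0<u_1$ by $L(\lambda u_0)=M$ and $h(\lambda u_1)=\kappa y$. Put $\Theta=\varphi_d/\varphi_0$. By Lemma 3.2, $\Theta$ is nondecreasing on $[1,\infty)$ and $h\le2\Theta(u_0)L$ off $B$. If $u_1$ is bounded, then $\lambda\ge1$ by Lemma 3.3(i), and the claim follows from $\theta\to0$.

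If $u_1\to\infty$, use $K\le J(\kappa y)$ to get

$$\frac\theta\kappa\le\frac{CJ(\kappa y)}{\kappa y}=\frac{C}{2\Theta(u_1)}.$$

Now $\varphi_0(u_0)/\varphi_0(u_1)=M/J(\kappa y)\to0$, so $u_0/u_1\to0$. Since $\Theta(u)\sim cu^d/\log u$ at infinity, $\Theta(u_0)/\Theta(u_1)\to0$. This proves (3.10).

By (3.10), and by (3.4) when $\lambda<1$ and $k\le3$, we have $e^{\theta G_+}\le C\omega$ off $B$. Also $EG1_{B^c}=-EG1_B\le0$. The inequality $e^x\le1+x+x^2/2+|x|^3e^{x_+}$ and Lemma 3.1(iii) therefore bound the expectation in (3.8) by

$$1+\theta^2/\rho^2+C\theta^3/\lambda_*+o(1/N).$$

Since $\Psi(\theta)\ge\theta^2/\rho^2$, (3.8) follows from (3.9). ∎

Let $KL$ denote the Kullback–Leibler divergence.

**Lemma 3.6.** Let $0\le t=t_n=o(\lambda)$. There are laws $Q=Q_n$ on the nonnegative integers such that

$$KL(Q\|\pi)=(1+o(1))\rho^2\psi(t),\qquad E_QG=(1+o(1))t,\qquad \operatorname{Var}_QG\le C(1+t)^2,$$

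$$(E_Q\xi-\lambda)^2=o(\lambda\psi(t)),\qquad \operatorname{Var}_Q\xi\le C\lambda(1+t).$$

**Proof.** For $t=0$ take $Q=\pi$.

Let $0<t\to0$. Put $\theta=\rho^2t/2=o(\lambda_*)$ and $T=(\theta\lambda_*)^{-1/2}$, so that $\theta T\to0$ and $T\lambda_*\to\infty$. Let $\bar G$ be $G1_{\{|G|\le T\}}$ minus its mean. By Lemma 3.1(iii), $E(G-\bar G)^2\le C/(T\lambda_*)\to0$.

Take $Q=(1+\theta\bar G)\pi$. Its density tends to 1 uniformly, which gives the variance bounds. By (3.1),

$$KL(Q\|\pi)=E\varphi_0(1+\theta\bar G)\sim\theta^2/\rho^2\sim\rho^2\psi(t),\qquad E_QG=\theta EG\bar G\sim t,$$

$$E_Q\xi-\lambda=\theta E(\bar G-G)(\xi-\lambda)=o(t\sqrt\lambda).$$

Now let $t\ge c$. Then $\lambda\to\infty$, $\psi(t)\asymp1+t$, and $\sigma=\sqrt{\lambda(1+t)}=o(\lambda)$. Choose $T\to\infty$ with $T\sigma=o(\lambda)$. Let $Q(k)$ be proportional to $\exp\{-(k-\lambda)^2/(2\sigma^2)\}$ on $|k-\lambda|\le T\sigma$. By Riemann sums, the normalising constant is $(1+o(1))\sqrt{2\pi}\,\sigma$, and the moments of $(\xi-\lambda)/\sigma$ under $Q$ tend to the standard normal moments.

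On the support of $Q$, both $h$ and $2L$ equal $(1+o(1))(k-\lambda)^2/\lambda$, and $\pi(k)\sim(2\pi\lambda)^{-1/2}e^{-L(k)}$. Hence

$$KL(Q\|\pi)=\frac{1+t}2-\frac12-\frac12\log(1+t)+o(1+t).$$

This is the first claim, since $\rho\to1$. The others follow from the convergence of moments and Lemma 3.1(iv). ∎

**Proof of Theorem 2.3.** The event in question is $\{S\ge y\}$.

*Upper bound.* Fix $\beta$ such that $1/\beta\ge4$ is an integer. Divide the cells into $1/\beta$ blocks whose sizes differ by at most one. For each block form the sum of $G(\eta_m)$ over the cells outside it. These sums have average $(1-\beta)S$. Hence, by Assertion A3,

$$P_0\{S\ge y\}\le C\max_{N'\le N}P\Big\{\sum_{m\le N'}G(\xi_m)\ge(1-\beta)y\Big\}, \tag{3.11}$$

where the $\xi_m$ are independent copies of $\xi$. With $B$ from Lemma 3.5, put

$$X=\sum_{m\le N'}(G1_{B^c})(\xi_m),\qquad X'=\frac1\kappa\sum_{m\le N'}(h1_B)(\xi_m),\qquad V=\sum_{m\le N'}(L1_B)(\xi_m).$$

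By Lemma 3.2, $V\ge J(\kappa X')$. For large $n$, the event on the right of (3.11) implies $X_++X'\ge(1-2\beta)y$.

Let $x$ be the largest point of the grid $\{0,\beta y,2\beta y,\dots,y\}$ that does not exceed $X_+$. Then $X'\ge z_x:=((1-3\beta)y-x)_+$. So the event is covered by the finitely many events

$$\mathcal E_x=\{X_+\ge x,\ V\ge J(\kappa z_x)\}.$$

Those with $J(\kappa z_x)=\infty$ are empty. For the others take $\theta=0$ if $x=0$, and otherwise take

$$\theta=(1-\beta)\min\{1,K/I(x)\}\,I'(x).$$

This satisfies (3.7), because $I'(x)\le\min\{\rho^2/2,\,2I(x)/x\}$. By concavity,

$$\theta x-N\Psi(\theta)\ge(1-\beta)\min\{I(x),K\}.$$

Markov's inequality for $\exp\{\theta X+(1-\beta)V\}$ and (3.8) now give

$$\log P(\mathcal E_x)\le-(1-\beta)\big(\min\{I(x),K\}+J(\kappa z_x)\big)+o(K)\le-(1-\beta)K\big((1-3\beta)y\big)+o(K).$$

The last step uses (2.1) and the monotonicity of $K(\cdot)$. Letting $\beta\to0$ and using (3.6), we obtain $-\log P_0\{S\ge y\}\ge(1-o(1))K$.

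*Lower bound.* Fix $\beta\in(0,1)$ and put $y'=(1+2\beta)y$. We choose $x,z\in[0,y']$ with

$$x+z\ge(1+\beta)y,\qquad I(x)+J(\kappa z)\le(1+o(1))K(y'). \tag{3.12}$$

If $y/\lambda\to0$, take $x=y'$ and $z=0$. This is allowed because then $J(\kappa z)\ge(1-o(1))z/2$ uniformly for $z\le y'$, while $I'\le1/2$.

If $y\ge c\lambda$, take a minimiser $z$ in the definition of $K(y')$ and put $x=y'-z$. Then replace $z$ by 0 if $z<\beta y$. Thus either $z=0$, or $z\ge\beta y\ge c\lambda$.

We divide the cells into three groups. A few cells with prescribed frequencies will produce $z$, most of the cells will produce nearly $x$, and the rest will make the total frequency equal to $n$.

*First group.* We find integers $k_1,\dots,k_i$ with $i=o(N)$ such that

$$\sum_jG(k_j)\ge z-o(y),\qquad -\sum_j\log\pi(k_j)\le J(\kappa z)+o(K),\qquad \sum_j|k_j-\lambda|\le CK. \tag{3.13}$$

If $z=0$, take $i=0$. Otherwise $d\ne0$, and $J(\kappa z)\le CK$ by (3.12) and (3.6).

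If $d>0$, take $i=1$ and $k_1=\lceil k\rceil$, where $k>\lambda$ solves $h(k)=\kappa z$. By Lemma 3.3 applied to $z$, we have $k\to\infty$ and $G(k_1)\ge(1-o(1))z$. Also $k/\lambda\ge1+c$. This follows from $z\ge c\lambda$ if $\lambda\ge1$, and from $k\to\infty$ if $\lambda<1$. Hence $L(k)\ge ck\log(ek/\lambda)$. Consequently $k\le CK$, and by Assertion A2

$$-\log\pi(k_1)\le L(k)+\log\frac{k+1}{\lambda}+O(\log k)=(1+o(1))J(\kappa z).$$

If $d<0$, then $\lambda\ge1$ and $J(\kappa z)\ge cz$ by (3.5), so $K\ge cy\ge c\lambda$. Since $I'\le y'/(2N)$ on $[0,y']$, a positive minimiser is possible only if $y\ge cN$. Hence $\lambda\to\infty$.

Write $\kappa z=(i-1)h(0)+h(k)$ with $0<k\le\lambda$. Take $k_1=\dots=k_{i-1}=0$ and $k_i=\lfloor k\rfloor$. Then $i\le Cy/\lambda$, which is both $o(N)$ and $o(y)$. The third relation in (3.13) follows from $i\lambda\le Cy$, and the first from Lemma 3.1(iv). By convexity, $L(k_i)-L(k)\le L(0)-L(1)=1+\log\lambda$. So the second relation holds with error $O(\log\lambda)=o(K)$.

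*Second group.* Put $N''=\lceil\beta N/2\rceil$ and $N'=N-N''-i$. Let $Q$ be the law of Lemma 3.6 for $t=x/N=o(\lambda)$. If $\xi_1,\dots,\xi_{N'}$ are independent with law $Q$, Chebyshev's inequality gives

$$\sum_{m\le N'}G(\xi_m)=(1-\beta/2)x+o_P(y).$$

Let $\Xi=\sum_j(k_j-\lambda)+\sum_m(\xi_m-\lambda)$ be the excess frequency in the first two groups. Then

$$E_Q\Xi^2\le CK^2+o\big(N^2\lambda\psi(t)\big)+Cn(1+t)=o(nK).$$

Here we used $K=o(n)$, $N\psi(t)\le CK$, and $1+t\le C(1+K/N)=o(K)$.

Note that $(1-\beta/2)(1+\beta)>1$. So there are sets $\mathcal A$ of values of $(\xi_1,\dots,\xi_{N'})$, with $Q^{\otimes N'}(\mathcal A)\to1$, on which, uniformly,

$$\sum_jG(k_j)+\sum_mG(\xi_m)\ge(1+c)y,\qquad \Xi^2=o(nK).$$

By Assertion A4 and Lemma 3.6, $-\log\pi^{\otimes N'}(\mathcal A)\le I(x)+o(K)$.

*Third group.* Put $\mu=N''\lambda\asymp n$. On $\mathcal A$ we have $\Xi=o(n)$. By Assertions A2 and A3 and the inequality $\varphi_0(u)\le(u-1)^2$, the density of the first two groups under $P_0$, relative to independent Poisson variables, is there

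$$\frac{P\{Poi(\mu)=\mu-\Xi\}}{P\{Poi(n)=n\}}\ge c\,e^{-\Xi^2/\mu}=e^{-o(K)}.$$

Given these frequencies, the last $N''$ cells are multinomial with expected frequencies $\lambda(1-\Xi/\mu)$. Lemma 3.4 applies with $Y=\Xi^2/\mu=o(y)$. It shows that these cells contribute $o_P(y)$ to $S$, uniformly on $\mathcal A$.

Combining the three groups, we get

$$-\log P_0\{S\ge y\}\le I(x)+J(\kappa z)+o(K)\le\big((1+2\beta)^C+o(1)\big)K.$$

Here $C$ is the constant in (3.6), which does not depend on $\beta$. Letting $\beta\to0$ completes the proof. ∎

**Proof of Theorem 2.4.** The sequence $y=n\varepsilon$ satisfies (2.2), and Lemma 3.4 gives $E_1|S-y|=o(y)$. So $E_1S\sim y$, and the formula for $e_n^\alpha$ follows from Theorem 2.3 and (3.6).

Suppose $|\log\alpha_n|\le(1-c)K$. For a small fixed $\beta$, Theorem 2.3 and (3.6) give $P_0\{S\ge(1-\beta)y\}<\alpha_n$ for large $n$. The test then rejects on this event, whose $P_1$-probability tends to 1.

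If $|\log\alpha_n|\ge(1+c)K$, then in the same way $P_0\{S\ge(1+\beta)y\}>\alpha_n$. The test then accepts on $\{S<(1+\beta)y\}$, whose $P_1$-probability tends to 1. ∎

**Proof of Theorem 2.2.** By (3.2), $x\Gamma'(x)/\Gamma(x)$ lies between 1 and $2-q$. So $\Gamma$ is an increasing bijection of $[0,\infty)$, with $\Gamma(1)=1$. Also $K_d/K_0\le\rho_d^2/\rho_0^2$. Hence $r<\infty$, and $r\le1$ if $\lambda_0\in\{0,\infty\}$.

Let $\alpha_n$ be levels at which the power of the $R_N^d$ test is bounded away from 0 and 1. Put

$$\mathcal K_n(m)=\rho_0^2(\lambda_m)\,N(m)\,\psi\big(\lambda_m\delta^2(n)\big),\qquad\lambda_m=m/N(m).$$

By Theorem 2.4, (C2) and (3.6), $|\log\alpha_n|=(r+o(1))\mathcal K_n(n)$.

Let $m=m_n$ with $m/n\to x\in(0,\infty]$. By (C1), $N(m)\ge cN(n)$ and $m^2/N(m)\ge cn^2/N(n)$. So by (C2), Theorem 2.4 applies to the LR test based on $m$ observations from $f_n$, and its slope is $(1+o(1))\mathcal K_n(m)$.

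If $x<\infty$, regular variation gives $\mathcal K_n(m)/\mathcal K_n(n)\to\Gamma(x)$. If $x=\infty$, the ratio tends to infinity. Indeed,

$$\mathcal K_n(m)\asymp\min\{m\delta^2,\ m^2\delta^4/N(m)\},$$

and both $m$ and $m^2/N(m)$ are regularly varying with positive index.

By Theorem 2.4, the power of this LR test at level $\alpha_n$ tends to 1 if $x>\Gamma^{-1}(r)$, and to 0 if $0<x<\Gamma^{-1}(r)$. Since the sequence $m_n$ was arbitrary, the first convergence is uniform over $m\ge(\Gamma^{-1}(r)+c)n$ for each $c>0$. By Definition A1, the AIE is $\Gamma^{-1}(r)$. This also proves a).

In b) put $y=n\delta^2$. Then $\lambda\to\infty$, $y/\lambda\to\infty$ and $K_0(y)\asymp y$. For $d>0$ we have $K_d(y)\le J(\kappa y)=o(y)$, since $\varphi_0(u)/\varphi_d(u)\to0$ as $u\to\infty$. For $d<0$, (3.5) gives

$$K_d(y)=N\min_{0\le t\le\lambda\delta^2}\Big\{\psi(t)+\frac{1+d}2(\lambda\delta^2-t)\Big\}+o(y).$$

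Since $\psi'(\tau_d)=(1+d)/2$, the minimum is attained at $t=\min(\tau_d,\lambda\delta^2)$, and b) follows. ∎

**Proof of Theorem 2.1.** Put $a_n=N\delta^2$ and $\nu_n=N^2/n$, so that $\lambda\delta^2=a_n/\nu_n$. We have $J_1(z)=\lambda H(\sqrt{z/\lambda})$, and therefore

$$\frac{K_1(n\delta^2)}{K_0(n\delta^2)}=\frac{r_n}{\rho_0^2(\lambda)},\qquad r_n=\frac{D(a_n,\nu_n)}{\nu_n\psi(a_n/\nu_n)}\le1.$$

By Theorem 2.2 it remains to find $\lim r_n$. When the limit $r$ is 0 or 1, the value of $\tau$ is immaterial, and we apply Theorem 2.2 along subsequences. Taking $s=1$ in the definition of $D$ shows that, for $a_n\ge2$,

$$r_n\le C\big(a_n^{-1/2}+\nu_na_n^{-3/2}\big)\log a_n. \tag{3.14}$$

a) Put $b_n=n\lambda\delta^6/\log^2\nu_n$, so that $a_n^{3/2}=\sqrt{b_n}\,\nu_n\log\nu_n$. If $b=\infty$, then (3.14) gives $r_n\to0$. If $b<\infty$, then $a_n/\nu_n\to0$, so $\tau=0$.

Let $0<b<\infty$. Then $\log a_n\sim\frac23\log\nu_n$ and $\nu_n\psi(a_n/\nu_n)\sim a_n^2/(4\nu_n)$. Since $H(u)\sim u\log u$ at infinity,

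$$\frac{\psi((1-s)a_n/\nu_n)}{\psi(a_n/\nu_n)}\to(1-s)^2,\qquad \frac{H(\sqrt{sa_n})}{\nu_n\psi(a_n/\nu_n)}\to\frac43\sqrt{\frac sb}.$$

Both limits are uniform in $s\in[0,1]$, by monotonicity. Hence $r_n\to F(b)$.

Let $b=0$. The function $a\mapsto H(\sqrt a)$ is concave by Lemma 3.2, so $H(\sqrt a)/a^2$ decreases. Comparison with the preceding case, for arbitrarily small positive $b$, shows that $\nu_nH(\sqrt{a_n})/a_n^2\to\infty$. So for large $n$ and all $s\in[0,1]$,

$$H(\sqrt{sa_n})\ge sH(\sqrt{a_n})\ge2s\,\nu_n\psi(a_n/\nu_n).$$

By (3.2), $\psi((1-s)t)\ge(1-s)^2\psi(t)$. Hence $r_n=1$ for large $n$.

Finally, $F(b)=1$ if and only if

$$\frac4{3\sqrt b}\ge\max_{0\le s\le1}\sqrt s\,(2-s)=\frac43\sqrt{\frac23},$$

that is, $b\le3/2$. For $b>3/2$ every minimiser $s$ is positive, so $F$ decreases strictly. It is continuous, and $F(b)\le4/(3\sqrt b)$.

b) Here $\lambda\to\infty$, $q=1/2$ and $\tau=a/\nu$. By continuity, $r=D(a,\nu)/(\nu\psi(a/\nu))$. The stated equation is $\Gamma(x^2)=r$.

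c) Here $\lambda\to\infty$ and $\tau=\infty$, and $\nu_n\psi(u/\nu_n)\to u/2$ uniformly on bounded sets. Since $J_1'\le1/2$, the minimum of $(1-s)a/2+H(\sqrt{sa})$ is attained at $s=1$. So $r=2H(\sqrt a)/a$.

d) Again $\lambda\to\infty$. If $a_n\to\infty$, use (3.14). If $a_n\to0$, then $H(\sqrt{sa_n})=(1+o(1))sa_n/2$ uniformly in $s$, and $\psi'\le1/2$ gives $r_n\to1$. ∎

## Appendix

The following assertions are standard. In A1 and A2, $\xi$ has the law $Poi(\mu)$ with an arbitrary $\mu>0$.

**Assertion A1.** Let $u$ have at most polynomial growth. Then

$$\frac{d}{d\mu}Eu(\xi)=E\Delta u(\xi)=\frac{\operatorname{cov}(u(\xi),\xi)}\mu,$$

$$\frac{\mu^2}2(E\Delta^2u)^2\le\operatorname{Var}u(\xi)-\mu(E\Delta u)^2\le\frac{\mu^2}2E(\Delta^2u)^2.$$

The inequalities follow from Parseval's identity for the Charlier polynomials, $Eu^2=\sum_{j\ge0}\mu^j(E\Delta^ju)^2/j!$, applied to $u$ and to $\Delta^2u$.

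**Assertion A2.** Let $L_\mu(k)=\mu\varphi_0(k/\mu)$. Then $P\{\xi=k\}=s_ke^{-L_\mu(k)}$, where $s_k=k^ke^{-k}/k!\le1$. By Stirling's formula, $s_k\asymp(k+1)^{-1/2}$, $s_k\sim(2\pi k)^{-1/2}$, and $\max_kP\{\xi=k\}\le C\mu^{-1/2}$. Chernoff's bound gives $P\{L_\mu(\xi)\ge x\}\le2e^{-x}$. Hence $\sup_\mu Ee^{aL_\mu(\xi)}<\infty$ for each $a<1$.

**Assertion A3.** A multinomial vector with $n$ trials and expected frequencies $\mu_m$ is distributed as a vector of independent $Poi(\mu_m)$ variables conditioned to have sum $n$. Let $\mathcal C$ be a proper subset of the cells, and put $\mu=\sum_{m\notin\mathcal C}\mu_m$. The density of the frequencies in $\mathcal C$ with respect to the independent Poisson variables, at the point $(k_m)_{m\in\mathcal C}$, is

$$\frac{P\{Poi(\mu)=n-\sum_{m\in\mathcal C}k_m\}}{P\{Poi(n)=n\}}\le C\sqrt{n/\mu}.$$

**Assertion A4.** For probability measures $P,Q$ and an event $\mathcal A$ with $Q(\mathcal A)>0$,

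$$-\log P(\mathcal A)\le\frac{KL(Q\|P)+\log2}{Q(\mathcal A)}.$$

This follows from the data processing inequality for the partition $\{\mathcal A,\mathcal A^c\}$.

The efficiency is that of Inglot (1999), in the form used by Mirakhmedov (2016). All tests reject for large values of the statistic, and a test based on $m$ observations uses $N(m)$ cells.

**Definition A1.** Let $\alpha_n$ be levels such that the power $\beta_n$ of the $R_N^d$ test, based on $n$ observations from $f_n$, is bounded away from 0 and 1. Let $m(n)$ be the least $m$ such that, for every $m'\ge m$, the LR test of level $\alpha_n$ based on $m'$ observations from $f_n$ has power at least $\beta_n$. If $\lim m(n)/n$ exists and does not depend on the choice of $\alpha_n$, it is denoted by $AIE(R_N^d,\Lambda_N)$.

Randomisation at the critical value is allowed, so such levels always exist. The proofs apply equally to nonrandomised tests. Inglot's further requirements, $\alpha_n\to0$ and $\log\alpha_n=o(n)$, hold automatically by Theorem 2.4, Lemma 3.3 and (3.6).
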